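# The Price of Not Knowing How Coverage Values Aggregate in Staged Sensor Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sensors are often selected from pairwise coverage values, without knowing how these values combine. We let every node combine them by its own unknown monotone submodular function, assuming only that a sensor with a higher pairwise value never contributes less than one with a lower value. Sensors are selected irrevocably in $r$ stages. After each stage, every node's true coverage can be evaluated on subsets of the sensors selected so far. How close to the optimum can such a selection get? For $n$ nodes with unit weights and costs, we prove that the best deterministic approximation ratio is $\Theta(n^{1/(2r+2)})$ for every fixed $r$. With no measurements at all it is $\Theta(n^{1/4})$, and randomization does not help. For randomized algorithms, $\Theta(\log n)$ stages are necessary and sufficient for a constant ratio. The constant ratio is achieved in polynomial time, also with arbitrary node weights and costs, by an algorithm that never measures a sensor it has not paid for.

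## I. INTRODUCTION

Greedy sensor selection has a constant approximation ratio when coverage is monotone and submodular [2], [3]. To run it, one must know the coverage of many sets that will never be deployed. Often all that is known in advance is how well each sensor covers each other sensor on its own. The designer then guesses how these pairwise values aggregate, typically by their maximum (*max*), their truncated sum (*sum*), or as independent probabilities (*prob*).

Bar-Noy, Johnson, Naghibolhosseini, Rawitz and Shamoun [1] showed that a wrong guess can cost a factor $\Theta(\sqrt n)$ on $n$ nodes with unit weights and costs. They considered a "wild conjecture" that alternating between *max* and *sum* gives a constant ratio for every submodular aggregation, and refuted it with an $\Omega(n^{1/4})$ example. They left open how to approximate the optimum when the true function is unknown, and how to treat arbitrary costs.

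In this paper we study that question when the true function may even differ from node to node. We require it to be monotone and submodular and to respect the order of the pairwise values. We also allow the network to be deployed in $r$ stages, with the coverage of each node by the sensors already deployed measured between stages. Selections cannot be undone, and all stages share one budget. The case $r=1$ is selection from pairwise values alone, as in [1].

For unit costs and budget $k$, we obtain the following bounds on the best possible ratio.

| Stages | Algorithms | Arbitrary node weights | Unit node weights, worst $k$ |
|---|---|---|---|
| $1$ | deterministic or randomized | $\Theta(\sqrt k)$ | $\Theta(n^{1/4})$ |
| fixed $r$ | deterministic | $\Theta(k^{1/(r+1)})$ | $\Theta(n^{1/(2r+2)})$ |
| any $r$ | randomized | $\Omega(k^{1/(4r)})$, $O(k^{1/(r+1)})$ | $\Omega(n^{1/(8r)})$, $O(n^{1/(2r+2)})$ |

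The constants in the last row do not depend on $r$. Hence **logarithmically many stages are necessary and sufficient to get within a constant factor, in expectation, of a designer who knows every aggregation function.** The randomized upper bound extends to arbitrary costs, with $k$ replaced by the largest number of sensors that fit in the budget.

The difficulty is that a measurement is paid for out of the budget and soon becomes obsolete, since marginal values drop as sensors are added. Our algorithm is a hybrid, like that of [1]. It spends part of the budget on *max*. The rest goes to sensors for which the nodes bid, and nodes earn the funds for their bids from coverage that actually materializes. The central step is a spending rule under which the bids are always affordable, yet are on average high enough for any sensor that remains useful.

Section II reviews related work and Section III defines the problem. Section IV develops the tools and the algorithm. Section V proves the upper and lower bounds, Section VI revisits the hybrid of [1] and the order assumption, and Section VII concludes.

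## II. RELATED WORK

For a known monotone submodular function, the ratio $\frac e{e-1}$ is achievable with unit costs [2] and arbitrary costs [3]. Better constants are available for known concave aggregation functions [4]. For an unknown function, the closest work is [1]. The argument of its Theorem V.1 gives the ratio $\min\{k,n/k\}\le\sqrt n$ in our model when weights and costs are unit. We know of no better earlier guarantee for our class of functions.

Downie, Gharesifard and Smith [5] restrict evaluations to small sets. They prove an impossibility result for general submodular functions and give guarantees that depend on curvature. Adaptive submodular optimization [6] also observes the outcome of irrevocable choices, but relies on a known prior distribution. Adaptive complexity [7] also counts rounds, but each round may query polynomially many arbitrary sets at no cost to the budget.

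Some of our tools come from committee elections. For 0/1 values, Lackner and Skowron [8] show that proportional approval voting approximates the maximum criterion within a constant and the untruncated sum within $\Theta(\sqrt k)$. This is a precursor of our one-stage bound. Lemma IV.1 adapts the minimax argument for stable lotteries of Cheng, Jiang, Munagala and Wang [9]. Lemma IV.2 adapts the iterated rounding of Jiang, Munagala and Wang [10], and is a weighted relative of the $(t,\alpha)$-undominated sets of Song, Nguyen and Lin [11]. We prove both lemmas in the forms we need. The new ingredients are the reduction from unknown aggregation to bids and the rule that finances the bids across stages.

## III. PROBLEM FORMULATION

As in [1], there is a set $V$ of $n$ nodes, each of which is also a candidate sensor. Node $i$ has a weight $w_i>0$ and a cost $c_i>0$. The pairwise value $w_{ji}\in[0,1]$ is the coverage of $i$ by $j$ alone, and $w_{ii}=1$. A set $S$ is *feasible* if its cost $c(S)$ is at most the budget $k$. All these data are rational and known.

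Let $\kappa\ge1$ be the largest size of a feasible set. With unit costs we take $k\le n$ to be an integer, so $\kappa=k$. A *unit instance* has unit costs and unit node weights.

The true coverage of node $i$ is an unknown function $f_i:2^V\to[0,1]$. Write $f_i(j\mid S)=f_i(S\cup\{j\})-f_i(S)$. We assume:

- **(A1)** $f_i(\emptyset)=0$ and $f_i(\{j\})=w_{ji}$.
- **(A2)** $f_i$ is monotone and submodular.
- **(A3)** If $h,j\notin S$ and $w_{hi}\ge w_{ji}$, then $f_i(h\mid S)\ge f_i(j\mid S)$.

Condition (A3) holds whenever $f_i(S)$ is a symmetric, nondecreasing function of the values $w_{ji}$, $j\in S$. The functions *max*, *sum* and *prob* satisfy all three conditions. The value of a selection is
$$W(S)=\sum_{i\in V}w_if_i(S),$$
and $OPT$ is its maximum over feasible sets. We write $W_{max}$ for the value when all nodes use *max*.

An *$r$-stage algorithm* selects $r$ disjoint, possibly empty, sets of sensors one after another. Their union $S$ is its output and must always be feasible. After each stage it may evaluate any $f_i$ on subsets of the sensors selected so far. It has *ratio* $\alpha$ on a family of instances if $OPT\le\alpha\,\mathbb E[W(S)]$ on each of them. The functions $f_i$ are part of the instance and do not depend on the algorithm's random choices.

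We write $y_+=\max\{y,0\}$, and $\log$ is to base 2.

## IV. PROBLEM ANALYSIS

We first show how to select one batch of sensors from a collection of bids. We then give the rule for financing bids, and finally the algorithm.

### A. Selecting by Bids

Let $U$ be a set of available sensors. For $x\in[0,1]^U$ and $i,j\in V$, define
$$x[i,j]=\sum_{h\in U:\ w_{hi}\ge w_{ji}}x_h .$$
This is the mass of sensors that node $i$ ranks at least as high as $j$. We identify a subset of $U$ with its indicator vector.

A *bid* $(i,q,\pi)$ consists of a node $i$, a quota $q>0$ and a weight $\pi>0$. For a collection of bids, the *demand* for sensor $j$ left by $x$ is
$$P_x(j)=\sum_{(i,q,\pi)}\pi\left(1-\frac{x[i,j]}{q}\right)_+ .$$
Let $C=\sum\pi q$ and $\bar C=\sum\pi\lceil q\rceil$, both summed over the bids.

**Lemma IV.1.** *For $\theta\in(0,1]$, one can find in polynomial time $x\in[0,1]^U$ with $\sum_j c_jx_j\le\theta k$ such that $\sum_{j\in O}P_x(j)\le C/(2\theta)$ for every feasible $O\subseteq U$.*

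*Proof:* Let $X=\{x\in[0,1]^U:\sum_j c_jx_j\le\theta k\}$ and $F(x,y)=\sum_jy_jP_x(j)$.

We claim that $F(y,y)\le C/2$. Fix a bid, sort $U$ by nonincreasing $w_{ji}$, and let $0=s_0\le s_1\le\cdots$ be the partial sums of $y$ in this order. The $l$-th sensor $j$ has $y[i,j]\ge s_l$. So the bid contributes at most
$$\pi\sum_l(s_l-s_{l-1})(1-s_l/q)_+\le\pi\int_0^q(1-s/q)\,ds=\pi q/2 .$$

The function $F$ is continuous, convex in $x$ and linear in $y$. By the minimax theorem,
$$\min_{x\in X}\max_{y\in X}F(x,y)=\max_{y\in X}\min_{x\in X}F(x,y)\le C/2 .$$
For a minimizer $x$, the choice $y=\theta\mathbf 1_O$ gives the stated bound. By linear programming duality,
$$\max_{y\in X}F(x,y)=\min_{\tau\ge0}\Big(\theta k\tau+\sum_j(P_x(j)-\tau c_j)_+\Big),$$
so $x$ can be found by a linear program of polynomial size. ∎

**Lemma IV.2.** *For $\theta\in(0,1]$, one can find in deterministic polynomial time $B\subseteq U$ with $c(B)\le\theta k$ such that $\sum_{j\in O}P_B(j)\le160\,\bar C/\theta$ for every feasible $O\subseteq U$.*

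*Proof:* Write $\ell=\lceil q\rceil$ for each bid. We work in rounds $s=1,2,\dots$, starting with all bids active. Let $\bar C_s$ be the sum of $\pi\ell$ over the bids active in round $s$, and let $\theta_s=\theta/2^{s+1}$.

Apply Lemma IV.1 with $\theta_s$ to the active bids, with their quotas changed to $20\ell$. The resulting $x$ satisfies, for every feasible $O\subseteq U$,
$$\sum_{j\in O}\ \sum_{\text{active bids with }x[i,j]<10\ell}\pi\ \le\ 20\,\bar C_s/\theta_s . \tag{1}$$

For each active bid, the sets $\{h\in U:w_{hi}\ge w_{ji}\}$, $j\in U$, are nested. If one of them has $x$-mass at least $10\ell$, let $A$ be the smallest such set and $z$ its mass. For $Q\subseteq U$ define
$$Z(Q)=\frac{c(Q)}{\theta_sk}+\frac8{\bar C_s}\sum\pi\ell\,\frac{(|Q\cap A|-z)^2}{(z-\ell)^2},$$
where the sum is over the active bids for which $A$ exists.

Suppose $Q$ contains each $h$ independently with probability $x_h$. Then $|Q\cap A|$ has mean $z$ and variance at most $z$. Since $z/(z-\ell)^2\le1/(0.81z)<1/8$, we have $\mathbb EZ\le2$. As $Z$ is an explicit quadratic polynomial, the method of conditional expectations finds $Q_s$ with $Z(Q_s)\le2$.

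Keep a bid active only if its set $A$ exists and $|Q_s\cap A|<\ell$. Then $c(Q_s)\le2\theta_sk$ and $\bar C_{s+1}\le\bar C_s/4$. No bid remains after a number of rounds polynomial in the input length. The set $B=\bigcup_sQ_s$ costs at most $\theta k$.

A bid that leaves in round $s$ contributes at most $\pi$ to $P_B(j)$. It contributes nothing if $x[i,j]\ge10\ell$ in that round, because then $B[i,j]\ge|Q_s\cap A|\ge q$. By (1), the total demand on $O$ is at most $\sum_{s\ge1}20\cdot4^{1-s}\,2^{s+1}\bar C/\theta=160\,\bar C/\theta$. ∎

### B. Financing the Bids

A bidder with balance $\beta$ will use quotas proportional to
$$a(\beta)=\frac{\beta^2}{\beta+r}.$$
At the end of a stage its income is added to the balance, and the result is reduced by the map $\sigma(\beta)=\beta-a(\beta)/2$. A large balance is spent at a constant rate, which lets quotas grow geometrically. A small balance is spent slowly enough to last for all $r$ stages. Direct calculation gives
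$$\sigma(\beta)\ge\frac\beta2,\qquad \frac1{\sigma(\beta)}=\frac1\beta+\frac1{\beta+2r}. \tag{2}$$
Both $a$ and $\sigma$ are increasing.

The next lemma says that the quotas are affordable and cannot lag far behind the income, or even behind the expected income.

**Lemma IV.3.** *Let $\beta_1\ge2$, let $N_1,\dots,N_r\ge0$ have sum $N$, and let $\beta_{t+1}=\sigma(\beta_t+N_t)$. Then*
$$\sum_{t=1}^ra(\beta_t)\le2(\beta_1+N). \tag{3}$$
*Moreover, the inequality*
$$\sum_{t=1}^r\ln\Big(1+\frac{z_t}{a(\beta_t)}\Big)\le\ln\Big(1+\frac N{\beta_1}\Big)+8r \tag{4}$$

*(a) always holds if $z_t=N_t$ for all $t$;*

*(b) holds with probability at least $1/2$ if the $N_t$ are random and, given the history before step $t$, $N_t$ has mean $z_t$ and variance at most $z_t$.*

*Proof:* Step $t$ deducts $a(\beta_t+N_t)/2\ge a(\beta_t)/2$, and the balance stays positive. This proves (3).

By (2), $1/\beta_{t+1}\le1/(\beta_t+N_t)+1/(2r)$. Hence $\beta_t\ge1$ throughout, and telescoping gives
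$$\sum_t\frac{N_t}{\beta_t(\beta_t+N_t)}=\sum_t\Big(\frac1{\beta_t}-\frac1{\beta_t+N_t}\Big)\le\frac1{\beta_1}+\frac12\le1. \tag{5}$$
Also $\beta_t+N_t\le2\beta_{t+1}$ and $\beta_{r+1}\le\beta_1+N$, so
$$\sum_t\ln\Big(1+\frac{N_t}{\beta_t}\Big)\le\ln\Big(1+\frac N{\beta_1}\Big)+r\ln2. \tag{6}$$
For $z\ge0$ we have $1+\frac z{a(\beta)}=\big(1+\frac z\beta\big)\big(1+\frac{rz}{\beta(\beta+z)}\big)$, and therefore
$$\ln\Big(1+\frac z{a(\beta)}\Big)\le\ln\Big(1+\frac z\beta\Big)+\frac{rz}{\beta(\beta+z)}. \tag{7}$$
Part (a) follows from (5)–(7).

For (b), define the nonnegative random variable
$$D=\sum_t\Big(\frac{\beta_t+z_t}{\beta_t+N_t}+\frac{rz_t}{\beta_t(\beta_t+z_t)}\Big).$$
Since $\ln y\le y-1$,
$$\ln\Big(1+\frac{z_t}{\beta_t}\Big)\le\ln\Big(1+\frac{N_t}{\beta_t}\Big)+\frac{\beta_t+z_t}{\beta_t+N_t}-1 .$$
By (6) and (7), the left side of (4) is then at most $\ln(1+N/\beta_1)+D$. By Markov's inequality it suffices to prove $\mathbb ED\le4r$.

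Condition on the history before step $t$, and write $\beta=\beta_t\ge1$ and $z=z_t$. First,
$$\mathbb E\,\frac{\beta+z}{\beta+N_t}=\mathbb E\Big[1-\frac{N_t-z}{\beta+z}+\frac{(N_t-z)^2}{(\beta+z)(\beta+N_t)}\Big]\le1+\frac z{(\beta+z)\beta}\le2 .$$
Second, for $z>0$ the Cauchy–Schwarz inequality gives
$$\mathbb E\,\frac{N_t}{\beta+N_t}\ge\frac{z^2}{\mathbb E[N_t(\beta+N_t)]}\ge\frac z{\beta+z+1}\ge\frac z{2(\beta+z)},$$
and the resulting bound is trivial for $z=0$. Using (5),
$$\mathbb ED\le2r+2r\,\mathbb E\sum_t\frac{N_t}{\beta_t(\beta_t+N_t)}\le4r .\qquad∎$$

### C. The Algorithm

Let $R=\min\{k,\lceil\sqrt n\rceil\}$ for a unit instance, and $R=\kappa$ otherwise. Call a sensor *cheap* if it costs at most $k/4$. In this subsection we assume that the cheap sensors together cost more than $k$, which implies $R\ge3$, and that $r\le\log R$. The other cases are handled in the proof of Theorem V.1. Put
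$$\rho=R^{1/(r+1)},\qquad L=\lceil\log\rho\rceil+15 .$$

**The max step.** Build a set $S_0$ by repeatedly adding the unselected cheap sensor with the largest increase in $W_{max}$ per unit cost. Stop as soon as $c(S_0)\ge k/4$, so that $c(S_0)\le k/2$. Let
$$m_i=\max_{j\in S_0}w_{ji},\qquad M=\sum_iw_im_i\le W(S_0).$$
By submodularity of $W_{max}$, the increase per unit cost still offered by any cheap sensor is at most that of every sensor chosen. It is therefore at most $M/c(S_0)\le4M/k$. So every feasible set $O$ of cheap sensors satisfies
$$\sum_{j\in O}\sum_iw_i(w_{ji}-m_i)_+\le4M. \tag{8}$$

**Bidders.** Each node $i$ with $m_i>0$ has one *bidder* $v=(i,\lambda)$ for every level $\lambda=m_i2^{-p}$, $p=0,1,\dots,\lceil\log\kappa\rceil$. Define
$$\mu_v=w_i\lambda,\qquad K_v=\min\{\kappa,1/\lambda\},\qquad e_v=\max\{1,K_v/R\}.$$

**Hits.** The algorithm selects $S_0$ and batches $B_1,\dots,B_r$. List the selected sensors in this order, arbitrarily within each set. A sensor $h$ is a *hit* for $v=(i,\lambda)$ if $f_i(h\mid T)\ge\lambda$, where $T$ is the set of sensors preceding $h$. Let $H_{v,t}$ be the number of hits for $v$ in $B_t$, and let $H_v=\sum_tH_{v,t}$.

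> Select $S_0$ and set $\beta_{v,1}\leftarrow2e_v$ for every bidder $v$.
>
> For $t=1,\dots,r$:
> 1. Let $U$ be the set of cheap sensors not yet selected.
> 2. Each $v=(i,\lambda)$ places the bids $(i,\,2^pa(\beta_{v,t}),\,\mu_v)$ for $p=0,\dots,L$.
> 3. *Randomized version:* compute $x^t$ by Lemma IV.1 with $\theta=1/(8r)$, and put each $j\in U$ in $B_t$ independently with probability $x^t_j$. *Deterministic version:* compute $B_t$ by Lemma IV.2 with $\theta=1/(2r)$, and let $x^t$ be its indicator vector.
> 4. If $c(B_1)+\dots+c(B_t)>k/2$, stop without selecting $B_t$.
> 5. Select $B_t$, measure the hits, and set $\beta_{v,t+1}\leftarrow\sigma(\beta_{v,t}+H_{v,t})$ for every $v$.

Fig. 1. Staged hybrid selection

The first stage consists of $S_0\cup B_1$, which depends on no measurement. The output is always feasible, and each $f_i$ is evaluated only on prefixes of the output. The running time is polynomial. In particular, the bit length of a balance at most doubles in each stage, up to an additive $O(\log n)$, and $r\le\log n$.

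We analyze the *ideal run*, in which line 4 is omitted. In the deterministic version this is the actual run.

**Lemma IV.4.** *Let $S$ be the output of the ideal run, and let $C_t,\bar C_t$ be the values of $C,\bar C$ for the bids of stage $t$. Then*
$$\sum_tC_t\le120\cdot2^L\,W(S),\qquad\sum_t\bar C_t\le(120\cdot2^L+36\log R)\,W(S).$$

*Proof:* The levels of a node form a geometric sequence, so those not exceeding a number $\delta$ sum to at most $2\delta$. Consequently,
$$\sum_v\mu_v\le2M,\qquad\sum_v\mu_vH_v\le2W(S). \tag{9}$$

Next we show that $\sum_v\mu_ve_v\le14M$. If $R=\kappa$, then every $e_v=1$ and (9) suffices. Otherwise the instance is unit and $\sqrt n\le R<k$. A bidder with $e_v>1$ has $\lambda<1/R$ and $\mu_ve_v=\min\{k\lambda,1\}/R$. For one node, the levels $\lambda\le1/k$ have $\sum k\lambda\le2$, and at most $1+\log(k/R)$ levels lie between $1/k$ and $1/R$. So the bidders with $e_v>1$ contribute at most
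$$\frac nR\Big(3+\log\frac kR\Big)\le\frac nR\cdot\frac{3k}R\le3k .$$
Since $w_{ii}=1$, we have $M\ge|S_0|\ge k/4$, so this is at most $12M$. The remaining bidders contribute at most $2M$.

By (3), (9) and $M\le W(S)$,
$$\sum_tC_t\le2^{L+1}\sum_v\mu_v(4e_v+2H_v)\le2^{L+1}\cdot60\,W(S).$$
Rounding the quotas up adds at most $r(L+1)\cdot2M$, and $r(L+1)\le r\log\rho+17r\le18\log R$. ∎

## V. PRICE OF NOT KNOWING THE AGGREGATION FUNCTIONS

**Definition V.1.** For a family of instances, the *deterministic (randomized) price of $r$ stages* is the infimum of the ratios of deterministic (randomized) $r$-stage algorithms, with no limit on running time.

All constants hidden by asymptotic notation in this section are absolute.

### A. Upper Bounds

Recall that $R=\kappa$ in general and $R=\min\{k,\lceil\sqrt n\rceil\}$ for unit instances.

**Theorem V.1.** *Under (A1)–(A3), for arbitrary node weights and costs and every $r\ge1$, there is a randomized polynomial-time $r$-stage algorithm with ratio $O(R^{1/(r+1)})$. It evaluates each $f_i$ on at most $\kappa$ sets.*

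*Proof:* We first reduce to the setting of Section IV-C. Let $O$ be a feasible set of cheap sensors of maximum value. Let $A$ be the value of the best affordable single sensor, which is known by (A1). A feasible set contains at most three sensors that are not cheap, so $OPT\le3A+W(O)$.

With probability $1/2$ the algorithm selects the best single sensor. Otherwise it approximates $W(O)$, as follows. If the cheap sensors cost at most $k$ in total, it selects them all. If not, it runs Fig. 1, after lowering $r$ to $\lfloor\log R\rfloor$ if necessary, in which case $\rho\le2$. It remains to show that the expected value of Fig. 1 is $\Omega(W(O)/\rho)$.

*Step 1: Splitting the value of $O$ into pairs.* Order $O$ arbitrarily. For $j\in O$, let $\gamma_{ij}$ be the marginal value of $j$ for $f_i$ given its predecessors in $O$. Then $\gamma_{ij}\le w_{ji}$, and by submodularity
$$\sum_{j\in Q}\gamma_{ij}\le f_i(Q)\quad\text{for all }Q\subseteq O, \tag{10}$$
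with equality for $Q=O$. Give the pair $(i,j)$ the *value* $w_i\gamma_{ij}$. The values sum to $W(O)$.

Call a pair *regular* if $2m_i/\kappa<\gamma_{ij}\le2m_i$. Pairs with $\gamma_{ij}\le2m_i/\kappa$ have total value at most $2M$. Pairs with $\gamma_{ij}>2m_i$ satisfy $\gamma_{ij}\le2(w_{ji}-m_i)$, so by (8) their total value is at most $8M$. Thus the total value $\Gamma$ of the regular pairs satisfies
$$\Gamma\ge W(O)-10M. \tag{11}$$
Assign each regular pair to the unique bidder $v=(i,\lambda)$ with $2\lambda\le\gamma_{ij}<4\lambda$. Nothing so far depends on the random choices in Fig. 1.

*Step 2: Good pairs.* Consider the ideal run, with output $S$. For a regular pair $(i,j)$ assigned to $v$, put
$$z_t=x^t[i,j],\qquad N_t=B_t[i,j].$$
Define an auxiliary balance by $\beta_1=2e_v$ and $\beta_{t+1}=\sigma(\beta_t+N_t)$. Call the pair *good* if (4) holds for these sequences.

Given the history, $N_t$ is a sum of independent Bernoulli variables and has mean $z_t$. By Lemma IV.3(b), every regular pair is good with probability at least $1/2$.

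*Step 3: In every ideal run, the good pairs have total value $O(\rho)W(S)$.* We divide them into three classes.

(i) *Pairs with $f_i(j\mid S)<\lambda$.* Fix $i$ and let $Q$ be the set of such $j$. By (10) and (A2),
$$\sum_{j\in Q}\gamma_{ij}\le f_i(Q)\le f_i(S)+\sum_{j\in Q}f_i(j\mid S)\le f_i(S)+\frac12\sum_{j\in Q}\gamma_{ij}.$$
This class therefore has value at most $2W(S)$.

(ii) *Other pairs whose bidder has $H_v\ge K_v/\rho$.* At most $K_v$ pairs are assigned to $v$, because $|O|\le\kappa$ and $\sum_j\gamma_{ij}\le1$. Each has value less than $4\mu_v$. By (9), this class has value at most $4\rho\sum_v\mu_vH_v\le8\rho W(S)$.

(iii) *The remaining good pairs.* Here $f_i(j\mid S)\ge\lambda$, so $j\notin S$. Let $h$ be a selected sensor with $w_{hi}\ge w_{ji}$, and let $T$ be the set of sensors preceding it. By (A3) and submodularity,
$$f_i(h\mid T)\ge f_i(j\mid T)\ge f_i(j\mid S)\ge\lambda .$$
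So every such $h$ is a hit for $v$, and $N_t\le H_{v,t}$ for all $t$. Since $\sigma$ is increasing, $\beta_t\le\beta_{v,t}$ for all $t$. Moreover,
$$N=\sum_tN_t\le H_v<K_v/\rho\le Re_v/\rho=\rho^re_v .$$
Thus $1+N/\beta_1\le\frac32\rho^r$. As the pair is good and $a$ is increasing, (4) yields
$$\sum_t\log\Big(1+\frac{z_t}{a(\beta_{v,t})}\Big)\le r\log\rho+\log\tfrac32+\frac{8r}{\ln2}\le r\log\rho+13r. \tag{12}$$

For all $y\ge0$ we have $\sum_{p\ge0}\min\{1,y2^{-p}\}\le2+\log(1+y)$. Indeed, for $y<1$ the sum is $2y$. For $y=2^bu$ with an integer $b\ge0$ and $u\in[1,2)$, it is $b+1+u$, and $u\le1+\log u$. Hence
$$\sum_{p=0}^L(1-y2^{-p})_+\ge L-1-\log(1+y).$$

Apply this with $y=z_t/a(\beta_{v,t})$ and sum over $t$. By (12), the bids of $v$ contribute at least
$$\mu_v\,r\,(L-14-\log\rho)\ge r\mu_v\ge\frac r4\,w_i\gamma_{ij}$$
to $\sum_tP_{x^t}(j)$, where $P_{x^t}$ refers to the bids of stage $t$. Different pairs with the same $j$ have different bidders. So class (iii) has value at most
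$$\frac4r\sum_{t=1}^r\ \sum_{j\in O\setminus S}P_{x^t}(j). \tag{13}$$
The set $O\setminus S$ is feasible and is available in every stage. By Lemma IV.1, (13) is at most $16\sum_tC_t$. By Lemma IV.4 and $2^L\le2^{16}\rho$, this is $O(\rho)W(S)$.

*Step 4: The budget.* The batches of the ideal run have expected total cost at most $k/8$. So the event $\mathcal E$ that they cost at most $k/2$ has probability at least $3/4$. On $\mathcal E$, the actual output $S'$ equals $S$.

For each regular pair, the probability that it is good and $\mathcal E$ occurs is at least $1/4$. By Step 3,
$$\Gamma/4\le O(\rho)\,\mathbb E[\mathbf 1_{\mathcal E}W(S)]\le O(\rho)\,\mathbb E[W(S')].$$
Since $M\le W(S')$ always holds, (11) completes the proof. ∎

**Theorem V.2.** *Under (A1)–(A3), for unit costs, arbitrary node weights and every $r\ge1$, there is a deterministic polynomial-time $r$-stage algorithm with ratio $O(R^{1/(r+1)}+\log R)$.*

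*Proof:* If $k\le3$, select the best single sensor. If $k=n$, select all sensors. Otherwise all sensors are cheap and cost more than $k$ in total. Lower $r$ as before and run the deterministic version of Fig. 1.

Now $z_t=N_t$, so every regular pair is good by Lemma IV.3(a). Step 1 and Step 3, up to and including (13), are unchanged. By Lemma IV.2, (13) is at most $1280\sum_t\bar C_t$, which is $O(\rho+\log R)W(S)$ by Lemma IV.4. The result follows from (11). ∎

### B. Lower Bounds

The lower bounds use unit instances with $J$ disjoint *clusters* and an integer parameter $g\ge1$. A cluster has $k$ *sources* and $gk$ *targets*. Each source has pairwise value $1/k$ for each target of its cluster. All other values between distinct nodes are zero, and isolated nodes pad the total to $n$.

Cluster $u$ has a hidden *cap* $b_u\in\{1,\dots,k\}$. A selected node has coverage 1. An unselected target of $u$ has coverage $\min\{s_u,b_u\}/k$, where $s_u$ is the number of selected sources of $u$. Other unselected nodes have coverage 0. These functions satisfy (A1)–(A3). Cap 1 gives *max* and cap $k$ gives *sum*.

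For every feasible $S$,
$$W(S)\le k+g\sum_u\min\{s_u,b_u\}, \tag{14}$$
and $OPT\ge gk$ if some cap equals $k$. Throughout this subsection, $k\ge3$ and $n\ge4k^2$. We always choose $g\le k$ and $J\le k/g+1$, so the $J(g+1)k$ cluster nodes fit.

**Theorem V.3.** *For $k\ge3$, $n\ge4k^2$ and every $r\ge1$, each deterministic $r$-stage algorithm has ratio at least $k^{1/(r+1)}/6$ on unit instances with $n$ nodes and budget $k$.*

*Proof:* Let $g=\lfloor k^{1/(r+1)}\rfloor$ and $J=g^r\le k/g$. An adversary starts with all clusters alive, and answers measurements on live clusters as if their caps were $k$.

Once the algorithm commits to a stage, the adversary keeps alive the $1/g$ fraction of the live clusters from which the fewest sources were selected in that stage. Every other live cluster dies. Its cap becomes the number of its sources selected in *earlier* stages, or 1 if there were none. This agrees with all earlier answers. The single cluster alive after stage $r$ gets cap $k$.

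For each $u$, $\min\{s_u,b_u\}$ is at most 1 plus the number of its sources selected in stages that it survived. The survivors of a stage account for at most a $1/g$ fraction of that stage's selections. Hence $\sum_u\min\{s_u,b_u\}\le J+k/g\le2k/g$. By (14), $W(S)\le3k$, and the ratio is at least $g/3$. ∎

**Theorem V.4.** *Let $k\ge3$, $n\ge4k^2$, $r\ge1$ and $y=k^{1/r}$. On unit instances with $n$ nodes and budget $k$, each randomized $r$-stage algorithm has ratio at least*
$$\frac1{10}\sqrt{\frac{y-1}{\ln y}}\ \ge\ \frac{k^{1/(4r)}}{10}.$$
*For $r=1$ the ratio is at least $\sqrt k/6$.*

*Proof:* We use random instances in which some cap is always $k$. By averaging, it suffices to bound the expected value of a deterministic algorithm.

For the claim about $r=1$, let $J=g=\lfloor\sqrt k\rfloor$. Give a uniformly random cluster cap $k$ and the others cap 1. The sum in (14) has expectation at most $g+k/g\le2k/g$, so the ratio is at least $g/3$.

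For general $r$, the standard bounds on the logarithmic mean give $\sqrt y\le(y-1)/\ln y\le y$. Let
$$g=\Big\lfloor\sqrt{(y-1)/\ln y}\Big\rfloor,\qquad J=\Big\lceil\frac k{g\ln k}\Big\rceil .$$
In the *background distribution*, the caps are independent with $\Pr[b_u\ge s]=1/s$ for $s=1,\dots,k$. The hard distribution draws caps in this way and then resets the cap of a uniformly random cluster $u^*$ to $k$.

Fix $u$ and the caps of all other clusters. Let $\Delta_t$ be the number of sources of $u$ selected in stage $t$ when $b_u=k$. Put
$$d_t=\max\{1,\Delta_1+\dots+\Delta_t\},\qquad d_0=1,\qquad Y_u=\sum_{t=1}^r\frac{\Delta_t}{d_{t-1}} .$$
If $b_u\ge d_{t-1}$, all measurements before stage $t$ are the same as for $b_u=k$, so stage $t$ selects $\Delta_t$ sources of $u$. In the background distribution this event has probability $1/d_{t-1}$. So in that distribution $\mathbb Es_u\ge\mathbb EY_u$. Since $\sum_us_u\le k$,
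$$\mathbb EY_{u^*}\le k/J\le g\ln k=gr\ln y .$$

By the inequality of arithmetic and geometric means,
$$d_r\le\prod_t\Big(1+\frac{\Delta_t}{d_{t-1}}\Big)\le(1+Y_u/r)^r .$$
The right side is convex in $Y_u$, equals 1 at $Y_u=0$, and equals $k$ at $Y_u=r(y-1)$. As also $d_r\le k$, we get $d_r\le1+kY_u/(r(y-1))$. In the hard distribution, therefore,
$$\mathbb Es_{u^*}\le1+\frac{kg\ln y}{y-1}\le1+\frac kg\le\frac{2k}g .$$

The other caps have expected sum at most $(J-1)(1+\ln k)\le2k/g$. By (14), $\mathbb EW(S)\le5k$, and the ratio is at least $g/5$. ∎

**Corollary V.5.** *Assume (A1)–(A3). Consider either the unit-cost instances with budget $k$, and let $\Lambda=k$, or the unit instances with $n$ nodes, and let $\Lambda=\sqrt n$. As $\Lambda\to\infty$:*

1. *The deterministic price is $\Theta(\Lambda^{1/(r+1)})$ whenever $r+1\le\log\Lambda/\log\log\Lambda$.*
2. *The randomized price of one stage is $\Theta(\sqrt\Lambda)$.*
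3. *For every $r$, the randomized price is $\Omega(\Lambda^{1/(4r)})$ and $O(\Lambda^{1/(r+1)})$. It is bounded if and only if $r=\Omega(\log\Lambda)$.*

*Proof:* Combine Theorems V.1–V.4. For the lower bounds take $n=4k^2$ in the first family and $k=\lfloor\sqrt n/2\rfloor$ in the second. In the range of item 1, $\log\Lambda\le\Lambda^{1/(r+1)}$. ∎

## VI. HYBRID GREEDY SELECTION AND THE ORDER ASSUMPTION

The one-stage price $\Theta(n^{1/4})$ has the same order as the lower bound proved in [1] for the *max*–*sum* hybrid. That hybrid does not attain it in our model. As in [1], we let an adversary break ties.

**Theorem VI.1.** *Greedy selection that alternates between max and sum has ratio $\Omega(\sqrt n)$ on unit instances under adversarial tie breaking, even if every node aggregates by either max or sum.*

*Proof:* Take two clusters with $g=k$, $b_1=1$ and $b_2=k$, so $n=2k(k+1)$. In a *sum* step, every unselected source is a best choice. In a *max* step, a source of an untouched cluster is best if there is one, and otherwise every unselected source is a best choice. The adversary can thus ensure that only sources are selected, and at most one from cluster 2. By (14), $W(S)\le3k$, while $OPT\ge k^2$. ∎

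Finally, (A3) cannot be dropped. Without it, no number of stages improves on the $\sqrt n$ bound by more than a constant factor. The construction hides an additive set, as in [5].

**Theorem VI.2.** *Under (A1) and (A2) alone, every randomized algorithm with any number of stages has ratio at least $k/4$ on unit instances with budget $k\ge2$ and $n=2k^2$ nodes.*

*Proof:* Take $k^2$ sources and $k^2$ targets, with value $1/k$ from every source to every target and value 0 between other distinct nodes. Let $T$ be a uniformly random set of $k$ sources, and let $T'$ be the other sources. A selected node has coverage 1, an unselected source has coverage 0, and an unselected target has coverage
$$\min\Big\{1,\ \frac{|S\cap T|+\min\{1,|S\cap T'|\}}k\Big\}.$$
These functions satisfy (A1) and (A2), and $OPT\ge k^2$.

Tell the algorithm immediately whether each selected source lies in $T$. This determines all its measurements. Each newly selected source still lies in $T$ with probability at most $k/(k^2-k)\le2/k$. So $\mathbb E|S\cap T|\le2$ and $\mathbb EW(S)\le k+k^2\cdot3/k=4k$. ∎

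## VII. CONCLUSION

We studied sensor selection when each node aggregates pairwise values by its own unknown monotone submodular function that respects their order. On unit instances, the price of not knowing these functions is $\Theta(n^{1/4})$ without measurements. It is $\Theta(n^{1/(2r+2)})$ for deterministic selection in a fixed number $r$ of stages. With randomization it becomes constant at $\Theta(\log n)$ stages and no earlier, and this constant guarantee extends to arbitrary weights and costs.

Several questions remain. For fixed $r\ge2$, Theorems V.1 and V.4 place the exponent of $k$ in the randomized price between $1/(2r)$ and $1/(r+1)$. We do not know whether a deterministic algorithm can reach a constant ratio. Our upper bounds apply when all nodes share one aggregation function, but the lower bounds of Section V use functions that differ between nodes. Lastly, the constants in our upper bounds are very large, and we assume exact measurements at every node. Practical use would require better constants and tolerance to noise.
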